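# Adaptive Step Sizes Cannot Make Nesterov Momentum Universal: Tight Nonconvex Rates for Deterministic Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Many universal accelerated methods keep Nesterov's momentum and let an adaptive step size absorb the unknown problem class. We determine what this design can achieve on smooth nonconvex problems. Consider the Nesterov or heavy-ball iteration, with momentum coefficients $\beta_k\in[0,1]$, on an unconstrained $L$-smooth function with initial gap $\Delta$. Allow any deterministic rule for nonnegative step sizes, with unlimited line search along the negative gradient. For every prescribed momentum schedule, the best dimension-free guarantee on the smallest squared gradient norm in $t$ iterations is $\Theta(L\Delta/M_t)$, where $M_t=\sum_{k\le t}1/\ell_k$, $\ell_1=1$, and $\ell_k=1+\beta_k\ell_{k-1}$. For Nesterov's schedule this is $\Theta(L\Delta/\log t)$, so every such rule needs $\exp(\Omega(L\Delta/\epsilon^2))$ iterations in the worst case to reach gradient norm $\epsilon$. We also answer a question of Wang and Yurtsever about their accelerated method. On a smooth function on $\mathbb R^3$ that is bounded below, it can drive the objective to $+\infty$. On box-constrained problems, its worst-case squared gradient mapping is at least of order $1/\log t$.

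## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}\ f(x)+h(x),\tag{1.1}$$
where $f$ is smooth and possibly nonconvex, and $h$ is convex with a simple proximal operator. Our lower bounds need only $h=0$ and the indicator function of a box.

For smooth convex $f$, Nesterov's momentum [1] improves the objective gap from $O(1/t)$ to $O(1/t^2)$. Combining it with AdaGrad-type step sizes gives accelerated methods that also adapt to nonsmoothness and noise [2, 3, 4]. In these methods the momentum is fixed in advance, and all adaptation takes place in the step size.

Wang and Yurtsever [5] recently added the nonconvex class to this program. Their basic method accumulates gradient mappings and attains the optimal $O(1/t)$ bound on the squared gradient mapping for smooth nonconvex $f$. Their accelerated method attains $O(1/t^2)$ for smooth convex $f$, but stalls in their nonconvex experiments. They ask whether it has the optimal nonconvex rate [5, Remark 4], and more broadly for one adaptive accelerated method that covers all the classes. A natural approach is to look for a better step size, which raises the following question:

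*Can any step-size rule give Nesterov's iteration the optimal nonconvex rate? More generally, what is the best nonconvex rate compatible with a given momentum schedule?*

### 1.1 Our Contributions

We answer both parts for deterministic rules that see the objective along the negative gradient rays at past and present iterates.

- **A lower bound for all such rules.** For $h=0$, the squared gradient norm can be kept above $cL\Delta/M_t$ (Theorem 1). The result covers AdaGrad-type rules, backtracking, and exact line search. It extends to adaptively chosen momentum. In particular, a restarted Nesterov method needs $\Omega(t)$ restarts in the worst case to attain the rate $O(1/t)$ (Corollary 2).

- **A matching upper bound.** For every prescribed schedule, step sizes computed from the schedule, $L$, and $t$ attain $24L\Delta/M_t$ (Theorem 2). Adaptivity therefore improves the worst case by at most a constant factor.

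- **Failure of accelerated gradient mapping accumulation.** The accelerated method of [5] need not approach stationarity at all (Theorem 3). On boxes, where its boundedness assumption holds, it still cannot guarantee a rate better than $1/\log t$ (Theorem 4).

**Table 1.** Best guarantee on $\min_{k\le t}\|\nabla f(x_k)\|^2$ over the rules of Section 2, up to constants, for $t\ge2$. In the third row the constants depend on $p$.

| Momentum schedule | Optimal guarantee |
|---|---|
| $\beta_k=0$ | $L\Delta/t$ |
| $\beta_k=\beta\in[0,1]$ | $L\Delta/((1-\beta)t+\log t)$ |
| $\beta_k=1-k^{-p}$, $0<p<1$ | $L\Delta/t^{1-p}$ |
| Nesterov's schedule | $L\Delta/\log t$ |
| Nesterov's schedule, restarted every $P$ steps, $2\le P\le t$ | $L\Delta P/(t\log P)$ |

The main difficulty is that a rule can react to whatever it observes, with steps of any size. Our construction exploits the one thing a scalar step size cannot change: the component of the velocity orthogonal to the gradient.

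Section 2 defines the methods. Section 3 gives the tight rates, Section 4 treats the method of [5], and Section 5 concludes. The proofs are in Appendices A–C.

### 1.2 Related Work

**Momentum for Nonconvex Problems.** Energy arguments for the heavy-ball method appear in [6, 7], and Theorem 2 uses the same technique. Ghadimi and Lan [8] obtain $O(1/t)$ for an accelerated template whose gradient step is not tied to its momentum increment. Under a boundedness assumption, they also obtain it with two proximal steps per iteration. AdaGrad versions of this template are studied in [9]. Other methods cover both convex and nonconvex objectives by comparing against a separate gradient step [10, 11] or by searching along the momentum direction [12]. Our results show that step-size rules in our model cannot replace such mechanisms.

**Lower Bounds.** For general first-order methods, the optimal complexity is $\Theta(L\Delta/\epsilon^2)$ [13]. We borrow from that work the idea of a chain that reveals coordinates one at a time. We also use a resisting oracle [14] and the technique of prescribing a trajectory before interpolating a function [15, 16]. Drori and Shamir [16] use interpolation to treat SGD with adaptive step sizes. Cycling examples for the heavy-ball method concern constant parameters [17, 18]. Recent negative results for AdaGrad concern convex composite rates [19] and convergence of the iterates [20]. We know of no earlier lower bound for momentum methods that exceeds the general nonconvex bound and holds for arbitrary adaptive step sizes.

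## 2 Problem Setup

**Notation and Definitions.** Norms are Euclidean unless indicated, and $\log$ is the natural logarithm. A function is $L$-smooth if its gradient is $L$-Lipschitz. Given a starting point $x_1$, let $\mathcal F_d(L,\Delta)$ be the set of $L$-smooth $f:\mathbb R^d\to\mathbb R$ with $f(x_1)-\inf f\le\Delta$. The gradient mapping is
$$\mathcal G_s(x)=\big(x-\operatorname{prox}_{sh}(x-s\nabla f(x))\big)/s .$$
The letter $c$ denotes a positive universal constant.

**Momentum Methods.** Fix $\rho\in[0,1]$. Starting from $y_1=x_1$ and $v_1=0$, and writing $g_k=\nabla f(x_k)$, consider
$$x_k=y_k+\rho\beta_kv_k,\qquad v_{k+1}=\beta_kv_k-\eta_kg_k,\qquad y_{k+1}=y_k+v_{k+1}.\tag{M}$$
The case $\rho=1$ is Nesterov's iteration, and $\rho=0$ is the heavy-ball iteration. We set $\beta_1=0$. Subtracting consecutive iterates gives
$$x_{k+1}-x_k=\pi_kv_{k+1}-\rho\eta_kg_k,\qquad \pi_k:=1-\rho+\rho\beta_{k+1}\in[\beta_{k+1},1].\tag{2.1}$$

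The $k$-th *search ray* is $\mathcal R_k=\{x_k-\tau g_k:\tau\ge0\}$. It contains $x_k$, and it contains $y_{k+1}$ when $\rho=1$.

**Assumption 1.** The numbers $\eta_k\ge0$ and $\beta_{k+1}\in[0,1]$ are deterministic functions of the values and gradients of $f$ on $\mathcal R_1\cup\dots\cup\mathcal R_k$. The rule may also know $L$, $\Delta$, $d$, and the horizon.

The step sizes need not be monotone or bounded, and evaluations on the rays are free. Define
$$\ell_1=1,\qquad \ell_k=1+\beta_k\ell_{k-1},\qquad M_t=\sum_{k=1}^t\frac1{\ell_k}.\tag{2.2}$$
The number $\ell_k$ measures how many past gradients the velocity retains. Since $1\le\ell_k\le k$, we have $\log t\le M_t\le t$.

**Accelerated Gradient Mapping Accumulation.** Let $\alpha_0=0$, $\alpha_k=\frac12\big(1+\sqrt{1+4\alpha_{k-1}^2}\big)$, and $\theta_k=1/\alpha_k$. With exact gradients, Algorithm 2 of [5] starts from $y_1=z_1$ and $S_1=\gamma$ and iterates
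$$\begin{aligned}x_k&=(1-\theta_k)y_k+\theta_kz_k, & z_{k+1}&=\operatorname{prox}_{\alpha_k\eta_kh}(z_k-\alpha_k\eta_kg_k),\\ y_{k+1}&=x_k+\theta_k(z_{k+1}-z_k), & S_{k+1}^2&=S_k^2\big(1+\|z_{k+1}-z_k\|^2/\eta^2\big),\end{aligned}\tag{A}$$
where $\eta_k=\eta/S_k$. These equations give $z_{k+1}=y_k+\alpha_k(y_{k+1}-y_k)$. Hence, for $h=0$, scheme (A) is (M) with $\rho=1$ and
$$\beta_{k}=\frac{\alpha_{k-1}-1}{\alpha_{k}}\ge1-\frac4k\qquad(k\ge2).\tag{2.3}$$
The inequality uses $\alpha_k\le\alpha_{k-1}+1$ and $\alpha_k\ge(k+1)/2$. We call (2.3) *Nesterov's schedule*. The unprojected scalar versions of AcceleGrad [2] and AdaACSA [4] also have the form (M), with $\beta_k=1-O(1/k)$.

## 3 Tight Rates in the Nonconvex Setting

Throughout this section, $h=0$.

**Lower Bound.** Our main result allows both the step sizes and the momentum to be adaptive.

**Theorem 1.** *Let $L,\Delta>0$ and $M\ge1$. For every method (M) satisfying Assumption 1, there are $d\le84M$ and $f\in\mathcal F_d(L,\Delta)$ such that, in the run on $f$,*
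$$\|\nabla f(x)\|^2\ge\frac{cL\Delta}{M}\qquad\text{for all }x\in\mathcal R_k\text{ and all }k\text{ with }M_k\le M.$$

The hard function is a chain of two-dimensional *traps*. When the method reaches a trap, it still has velocity in the plane of the previous one. This drift carries it into unexplored territory, where the adversary turns the gradient to keep it nearly orthogonal to the velocity. The method can pass the trap only after building up a speed at least twice the drift, and that speed becomes the next drift. Once the drift per iteration exceeds the smoothness length scale, the adversary can erase all progress between iterates. The method must then wait for its momentum to decay, and $M_t$ bounds how many doublings it can afford.

**Corollary 1.** *Suppose Assumption 1 holds and the method always has $\beta_k\ge1-a/k$ for $k\ge2$, where $a\ge0$. For every $t\ge1$ there are $d$ and $f\in\mathcal F_d(L,\Delta)$ with*
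$$\inf_{x\in\mathcal R_1\cup\dots\cup\mathcal R_t}\|\nabla f(x)\|^2\ge\frac{cL\Delta}{(a+1)(1+\log t)} .$$
*Thus, guaranteeing gradient norm at most $\epsilon$ somewhere on these rays requires $t\ge\exp\big(\frac{cL\Delta}{(a+1)\epsilon^2}-1\big)$.*

**Corollary 2.** *Suppose Assumption 1 holds and the first $t$ iterations always split into at most $R\le t$ consecutive runs, each following Nesterov's schedule from its beginning. The restart times may be adaptive. Then there are $d$ and $f\in\mathcal F_d(L,\Delta)$ with*
$$\inf_{x\in\mathcal R_1\cup\dots\cup\mathcal R_t}\|\nabla f(x)\|^2\ge\frac{cL\Delta}{R\,(1+\log(t/R))}.$$

**Upper Bound.** For prescribed momentum, Theorem 1 is sharp.

**Theorem 2.** *Fix $t$ and $\beta_2,\dots,\beta_t\in[0,1]$. Set $r_t=1$, $r_k=1+\beta_{k+1}r_{k+1}$ for $k<t$, and $\eta_k=1/(2Lr_k)$. Then, for every $d$ and every $f\in\mathcal F_d(L,\Delta)$, the iterates of (M) satisfy*
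$$\min_{k\le t}\|\nabla f(x_k)\|^2\le\frac{24L\Delta}{M_t}.$$

**Remark 1.** In (M), one step size controls both the direct gradient step and the momentum increment. Some such restriction is necessary. A template with two independent step sizes, as in [8], contains gradient descent whatever its averaging weights are.

## 4 Accelerated Gradient Mapping Accumulation

**Unconstrained Problems.** By (2.3) and Corollary 1, scheme (A) cannot guarantee a rate better than $1/\log t$. Its own step size does worse than that.

**Theorem 3.** *Let $h=0$ and $\gamma,\eta>0$. There is a function $f:\mathbb R^3\to\mathbb R$ that is Lipschitz, bounded below, and $L$-smooth for some finite $L$, on which (A), started at the origin, satisfies*
$$\liminf_{k\to\infty}\|\nabla f(x_k)\|>0\qquad\text{and}\qquad f(x_k)\to+\infty .$$
*The same conclusions hold at $y_k$. Moreover, $\|z_{k+1}-z_k\|\to0$.*

The accumulator $S_k$ acts as a mass, and the kinetic energy is proportional to $S_k\|v_k\|^2$. Increasing $S_k$ at high speed therefore creates energy. In our example this happens periodically in $\log k$ and outweighs the damping.

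**Box Constraints.** The convex analysis in [5] assumes that $z_k$ is bounded. Enforcing this with a box does not restore the optimal nonconvex rate. Following [13], call a sequence of points *zero-respecting* if each point is supported on coordinates where the gradient at some earlier point was nonzero.

**Theorem 4.** *Let $L,D>0$ and $\Theta\ge1$. There are a cube $[0,b]^d$ of diameter $D$, with $d\le4\Theta$, and an $L$-smooth $f$ varying by at most $LD^2$ on the cube, with the following property. Let $h$ be the indicator function of the cube. Every zero-respecting sequence $p_1=0,p_2,\dots,p_n$ in the cube with $\sum_k\|p_{k+1}-p_k\|_\infty\le\Theta b$ satisfies*
$$\|\mathcal G_s(p_k)\|^2\ge cL^2D^2/\Theta\qquad\text{for all }k\le n\text{ and }0<s\le1/L.$$
*With $\Theta=4\log(t+1)$, this applies to the points $y_1,x_1,\dots,x_t,y_{t+1}$ of (A), started at the origin, for any nonnegative step sizes.*

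**Remark 2.** Theorem 4 is a simple bound on path length, and its function does not depend on the method. It therefore also covers random or coordinate-wise step sizes, and UniXGrad [3] with Euclidean projections. In Theorem 1 the path length is unrestricted, which is why traps are needed there.

## 5 Conclusion

For the iteration (M) under Assumption 1, a prescribed momentum schedule determines the optimal nonconvex guarantee up to a universal constant. Nesterov's schedule permits only a logarithmic rate. An accelerated method of this form that is also optimal on nonconvex problems must therefore modify its momentum, as well as its step size.

Theorem 1 does not cover randomized rules, matrix step sizes, or queries away from the search rays. We also do not know whether it holds in a fixed dimension.

## Appendix A. Auxiliary Lemmas

We fix two nondecreasing $C^\infty$ functions on $\mathbb R$:

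- $\Psi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and $\Psi'>0$ on $(0,1)$.
- $Q$ is the identity on $[0,2]$, is constant on $(-\infty,-1]$ and on $[3,\infty)$, and satisfies $Q\le3$.

We use the fact that a sum of $C$-smooth functions is $Cq$-smooth if each coordinate appears in at most $q$ summands.

**Lemma 1** (Whitney extension [21, Chapter VI, Theorem 4]). *Let $E\subset\mathbb R^3$ be closed. Suppose $\varphi:E\to\mathbb R$ and $G:E\to\mathbb R^3$ are bounded by $C$ and satisfy, for all $P,P'\in E$,*
$$\|G(P')-G(P)\|\le C\|P'-P\|,\qquad|\varphi(P')-\varphi(P)-\langle G(P),P'-P\rangle|\le C\|P'-P\|^2.$$
*Then $\varphi$ has a differentiable extension to $\mathbb R^3$ with $\nabla\varphi=G$ on $E$. The extension, its gradient, and the Lipschitz constant of its gradient are bounded by a universal multiple of $C$.*

For an integer interval $I=\{a,\dots,b\}$, let $B_I=\prod_{k=a+1}^b\beta_k$. Define
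$$\Lambda_t=\min\sum_I\big(1+\log(|I|/B_I)\big),$$
where the minimum is over partitions of $\{1,\dots,t\}$ into intervals. An interval with $B_I=0$ has infinite cost.

**Lemma 2.** *$M_t\le\Lambda_t\le6M_t$.*

*Proof.* Write $M_I=\sum_{k\in I}1/\ell_k$. Suppose $B_I>0$, and restart (2.2) at $a$ with $\tilde\ell_a=1$. Then $\tilde\ell_k\le\ell_k$, and for $k>a$,
$$\frac1{\tilde\ell_k}\le\log\frac{\tilde\ell_k}{\tilde\ell_k-1}=\log\frac{\tilde\ell_k}{\beta_k\tilde\ell_{k-1}}.$$
Summing and using $\tilde\ell_b\le|I|$ gives $M_I\le1+\log(|I|/B_I)$. This proves the first inequality.

For the second, start a new interval at each $k$ with $\ell_k<2$. On such an interval $\ell_{a+j}<2+j$, so $M_I\ge\max\{1/2,\log(|I|/2)\}$. Since $\ell_b\ge\ell_a$ and $1-x\ge4^{-x}$ on $[0,1/2]$,
$$B_I=\frac{\ell_b}{\ell_a}\prod_{k=a+1}^b\Big(1-\frac1{\ell_k}\Big)\ge4^{-M_I}.$$
The cost of $I$ is therefore at most $1+\log2+(1+\log4)M_I\le6M_I$. ∎

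Next we define a chain in which old coordinates are switched off. For $\zeta\in\mathbb R^N$, set $\zeta_0=2$, $\zeta_{N+1}=0$, and
$$\Phi(\zeta)=\sum_{j=0}^N\chi(\zeta_j,\zeta_{j+1}),\qquad\chi(a,b)=(1-\Psi(b))\Big(3-\Psi\big(\tfrac a2\big)-\Psi(a-1)\Psi\big(\tfrac{1+b}2\big)\Big).$$
We say that $\zeta$ has *front* $J\in\{1,\dots,N\}$ if $\zeta_j>1$ for $j<J$, $\zeta_J\in[0,1]$, and $\zeta_j=0$ for $j>J$.

**Lemma 3.** *We have $0\le\Phi\le3(N+1)$ and $\partial_j\Phi\le0$, with $\partial_j\Phi=0$ if $\zeta_j\ge2$. If $\zeta$ has front $J$, then $\partial_j\Phi(\zeta)=0$ for $j\notin\{J-1,J\}$, and $\|\nabla\Phi(\zeta)\|\ge c_0$ for a universal $c_0>0$.*

*Proof.* The function $\chi$ is a product of nonnegative nonincreasing factors and is at most $3$. It vanishes for $b\ge1$ and does not depend on $a$ for $a\ge2$. This proves the first sentence and shows that $\partial_j\Phi=0$ for $j\le J-2$. For $j>J$, use $\partial_a\chi(0,0)=0$ and $\partial_b\chi(a,0)=0$ for $a\le1$.

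With $a=\min\{\zeta_{J-1},2\}$ and $b=\zeta_J$, the two remaining derivatives are
$$\partial_a\chi(a,b)\qquad\text{and}\qquad\partial_b\chi(a,b)+\partial_a\chi(b,0).$$
For $J=1$, the first is absent and its formula gives zero. The second is negative if $b>0$, or if $b=0$ and $a>1$. The first is negative at $(a,b)=(1,0)$. They have no common zero on the compact set $[1,2]\times[0,1]$, which gives $c_0$. ∎

## Appendix B. Proofs for Section 3

### B.1 The Trap

A trap has a drift coordinate $s_k\in\mathbb R$ with velocity $V_k\ge0$, and a planar position $\xi_k\in\mathbb R^2$ with velocity $m_k$. The adversary maintains an orthonormal frame $(u_k,n_k)$ and a level $W_k$. At the starting time, $\xi$, $m$, and $W$ are zero.

In round $k$, the method applies an arbitrary push $c_k\ge0$ along $u_k$. In accordance with (M) and (2.1),
$$\begin{aligned}V_{k+1}&=\beta_kV_k, & s_{k+1}-s_k&=\delta_k:=\pi_kV_{k+1},\\ m_{k+1}&=\beta_km_k+c_ku_k, & \xi_{k+1}-\xi_k&=\pi_km_{k+1}+\rho c_ku_k.\end{aligned}\tag{B.1}$$
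Write $m_{k+1}=w_ku_k+q_kn_k$ and $\omega_k=\pi_kw_k+\rho c_k$, so that
$$\xi_{k+1}-\xi_k=\omega_ku_k+\pi_kq_kn_k.\tag{B.2}$$
The adversary applies the first of the following rules whose condition holds.

1. **Skip.** If $\delta_k\ge1$, set $W_{k+1}=W_k$.
2. **Open.** If $\|m_{k+1}\|\ge2\delta_k$, or an earlier round was open, set $W_{k+1}=W_k+\omega_k$.
3. **Hide.** If $w_k\le4\delta_k^2$, set $W_{k+1}=W_k$.
4. **Turn.** Otherwise set $W_{k+1}=W_k+\omega_k$ and
$$u_{k+1}=u_k\cos\delta_k-n_k\sin\delta_k,\qquad n_{k+1}=u_k\sin\delta_k+n_k\cos\delta_k.$$

Only turns change the frame. Since $\delta_{k+1}\le V_{k+2}\le\delta_k$, every round after an open round is open. Define
$$A_k(\xi)=W_k+\langle u_k,\xi-\xi_k\rangle,\qquad F_k(s,\xi)=Q\big(A_k(\xi)/20\big),\qquad E_k=\{(s_k,\xi_k+\tau u_k):\tau\ge0\}.$$

**Lemma 4.** *For any finite number of rounds, the following hold.*

*(i) $\|m_{k+1}\|\ge\beta_k\|m_k\|$ and $0\le W_{k+1}-W_k\le2\|m_{k+1}\|$.*

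*(ii) If $W_{k+1}>20$, then some round $r\le k$ is open. The first open round satisfies $\delta_r<1$ and $\|m_{r+1}\|\ge2\delta_r$.*

*(iii) There is $\varphi:\mathbb R^3\to\mathbb R$ whose value and gradient agree with those of $F_k$ on $E_k$, for every $k$. Its value, its gradient, and the Lipschitz constant of its gradient are bounded by a universal constant.*

*Proof.* (i) We claim that
$$\langle m_k,u_k\rangle\ge0,\qquad0\le\langle m_k,n_k\rangle\le2V_k.\tag{B.3}$$
If this holds at time $k$, then $w_k\ge c_k\ge0$ and $0\le q_k\le2V_{k+1}$. So (B.3) persists when the frame is unchanged. In a turn, $4\delta_k^2<w_k<2\delta_k$ and $q_k<2\delta_k$, and in particular $0<\delta_k<1/2$. Hence
$$\langle m_{k+1},u_{k+1}\rangle=w_k\cos\delta_k-q_k\sin\delta_k\ge\tfrac72\delta_k^2-2\delta_k^2>0,$$
$$\langle m_{k+1},n_{k+1}\rangle\ge\tfrac34w_k\delta_k+q_k-\delta_k^3\ge q_k+\tfrac12w_k\delta_k.\tag{B.4}$$
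Also $\|m_{k+1}\|<2\delta_k\le2V_{k+1}$. This proves (B.3). It follows that
$$0\le\omega_k\le2w_k,\qquad0\le\pi_kq_k\le2\delta_k,\tag{B.5}$$
and (B.3) and (B.5) give (i).

(ii) Suppose no round up to $k$ is open. Up to the last turn, the ratio $\langle m_i,n_i\rangle/V_i$ is defined and lies in $[0,2]$. It changes only in turns, where by (B.4) it increases by at least $\pi_iw_i/2$. Thus the turns with $\pi_i\ge1/2$ have $\sum w_i\le8$.

If $i<i'$ are turns with $\pi_i,\pi_{i'}<1/2$, then $\delta_{i'}\le V_{i+2}/2\le\delta_i/2$. Since $w_i<2\delta_i<1$, these turns have $\sum w_i\le2$. By (B.5), $W_{k+1}\le20$.

(iii) The functions $F_k$ and their first two derivatives are uniformly bounded. Fix $k,l$ and $P'=(s_l,\xi)\in E_l$, with $\xi=\xi_l+\tau u_l$. Put $\delta=|s_k-s_l|$. It suffices to prove
$$|F_k(P')-F_l(P')|\le C\delta^2,\qquad\|\nabla F_k(P')-\nabla F_l(P')\|\le C\delta\tag{B.6}$$
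with a universal $C$. Indeed, $\delta\le\|P-P'\|$ for all $P\in E_k$. So (B.6) and Taylor's theorem for $F_k$ show that the data on $\bigcup_kE_k$ are well defined and satisfy Lemma 1.

For $\delta\ge1/2$, (B.6) follows from boundedness. Suppose $\delta<1/2$. The rounds between times $k$ and $l$ have $\sum\delta_i=\delta$, so none is a skip. For each of them,
$$A_{i+1}(\xi)-A_i(\xi)=(W_{i+1}-W_i-\omega_i)+\langle u_{i+1}-u_i,\xi-\xi_{i+1}\rangle.$$
This is zero in an open round. In a hide round, its absolute value is $\omega_i\le8\delta_i^2$.

Now let $i$ be a turn, so that only the inner product remains. By (B.2),
$$\xi-\xi_{i+1}=\tau u_l\pm\sum_j(\omega_ju_j+\pi_jq_jn_j),$$
where $j$ runs over the rounds between times $i+1$ and $l$. The non-open rounds in this sum have $\omega_j\le4\delta_j$. The open ones come after round $i$, hence before time $l$, and contribute at most $W_l$ to $\sum\omega_j$. Therefore $\tau+\sum\omega_j\le A_l(\xi)+2$.

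All frames involved differ by angles at most $\delta$. Hence the inner product of $u_{i+1}-u_i$ with $u_j$ or $u_l$ is at most $\delta_i\delta$ in absolute value, and with $n_j$ it is at most $\delta_i$. Using (B.5), we get
$$|A_{i+1}(\xi)-A_i(\xi)|\le\delta_i\delta\,(A_l(\xi)+4).$$

Summing over all rounds between $k$ and $l$ gives
$$|A_k(\xi)-A_l(\xi)|\le\delta^2(A_l(\xi)+8).$$
If $A_l(\xi)\ge100$, both values exceed $60$, and both differences in (B.6) vanish. Otherwise $|A_k(\xi)-A_l(\xi)|\le108\delta^2$. Together with $\|u_k-u_l\|\le\delta$, this proves (B.6). ∎

### B.2 Proof of Theorem 1

Let $n=\lceil18M\rceil+2\le21M$ and $N=3n$. Split $x\in\mathbb R^{4n}$ into blocks $x^{[1]},\dots,x^{[N]}$. Block $j$ is planar if $3\mid j$ and scalar otherwise. We will construct $F(x)=\Phi(\zeta(x))$, where
$$\zeta_j(x)=\begin{cases}x^{[j]},&3\nmid j,\\ \Psi(x^{[j-1]})\,\varphi_j\big(\langle p_j,x^{[j-3]}\rangle,\,x^{[j]}\big),&3\mid j.\end{cases}\tag{B.7}$$
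Here $x^{[0]}:=0$, each $p_j$ is a unit vector, and each $\varphi_j$ obeys the bounds in Lemma 4(iii).

Each summand of $F$ has a universally Lipschitz gradient, and each block appears in a bounded number of summands. So $F$ is $L_0$-smooth for a universal $L_0$, and $0\le F\le\Delta_0:=192M$. We will take
$$f(x)=\frac{\Delta}{\Delta_0}F\big(\lambda(x-x_1)\big),\qquad\lambda^2=\frac{L\Delta_0}{L_0\Delta}.$$
This scaling is fixed in advance and preserves both (M) and Assumption 1. We may therefore run the method on $F$ from the origin. It suffices to show that $\|\nabla F\|\ge c_0/20$ on the rays in question.

**Step 1: simulation.** At time $k$, assign *nominal levels* as follows:

- $\zeta_j=x^{[j]}$ for a scalar block;
- $\zeta_j=0$ for a planar block whose trap has not started;
- $\zeta_j=Q(A_k(x^{[j]})/20)$ for a started trap, using that trap's $A_k$.

On $\mathcal R_k$, report the value and gradient of $\Phi$ composed with these levels. We maintain three invariants:

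- the levels at $x_k$ have a front $J_k$;
- the blocks of $x_k$ and $v_k$ beyond $J_k$ vanish;
- the scalar blocks of $v_k$ are nonnegative.

Initially $J_1=1$. The trap in block $j$ starts at the first time $k$ with $J_k=j-1$. At that time, choose $p_j$ so that $v_k^{[j-3]}=V_kp_j$ with $V_k\ge0$. From then on its variables are
$$s_k=\langle p_j,x_k^{[j-3]}\rangle,\qquad\xi_k=x_k^{[j]},\qquad m_k=v_k^{[j]}.$$

By Lemma 3, $-g_k$ is supported on blocks $J_k-1$ and $J_k$. It is nonnegative in a scalar block and a nonnegative multiple of $u_k$ in a planar block. For a started trap we have $j-3\le J_k-2$, so its drift block receives no gradient. Hence (B.1) holds, and we update each started trap by the rules of Section B.1.

No level decreases, by (2.1) and Lemma 4(i). The blocks and levels beyond $J_k$ remain zero. Thus, provided $J_k<N$, the invariants persist with $J_{k+1}\in\{J_k,J_k+1\}$. We continue while $M_k\le M$, which is a finite time because $M_k\ge\log k$.

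**Step 2: counting traps.** Number the traps consecutively. A trap is *passed* at the first time its level $W$ exceeds $20$, and the next trap starts strictly later. For a passed trap $e$, let $r_e$ be its first open round and let $H_e<1$ be its value of $\delta_{r_e}$.

The drift speed of trap $e$ is the planar speed of trap $e-1$. Since $\delta_r\ge\beta_{r+1}V_{r+1}$, Lemma 4(i) gives
$$H_e\ge\|m^{(e-1)}_{k+1}\|\prod_{j=k+1}^{r_e+1}\beta_j\tag{B.8}$$
for every round $k<r_e$ of trap $e-1$. Taking $k=r_{e-1}$ and using Lemma 4(ii), we obtain
$$H_e\ge2H_{e-1}\prod_{j=r_{e-1}+1}^{r_e+1}\beta_j.\tag{B.9}$$

Suppose traps $i,\dots,i+p$, with $p\ge1$, all start and are passed within a time interval $I$. By Lemma 4(i), trap $i$ has a round $k\in I$, before it is passed, with $\|m^{(i)}_{k+1}\|\ge10/|I|$. Apply (B.8) with this $k$ and $e=i+1$, and then (B.9) for $e=i+2,\dots,i+p$. Every index $j$ in the products lies in $I\setminus\{\min I\}$ and occurs at most twice. Therefore
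$$1>H_{i+p}\ge2^{p}B_I^2/|I|.$$

Of the traps passed during $I$, all but possibly the first also start in $I$. Their number is thus at most
$$2+\log_2(|I|/B_I^2)\le3\big(1+\log(|I|/B_I)\big).$$
Summing over an optimal partition and using Lemma 2, at most $18M_k$ traps are passed by time $k$. By induction, $J_k\le54M+3<N$ throughout the simulation.

**Step 3: the reported gradients are large.** Along $\mathcal R_k$, only levels $J_k-1$ and $J_k$ can change, and they do not decrease. At each point of the ray, the levels therefore have a front $J'\in\{J_k,J_k+1\}$.

Suppose $\partial_j\Phi\ne0$ at such a point. Then $j\le J_k+1$, so a trap in block $j$ has already started. Also $0\le\zeta_j<2$, so $Q'=1$ there. The nominal gradient of $\zeta_j$ thus lies in block $j$ and has norm at least $1/20$. By Lemma 3, the reported gradient has norm at least $c_0/20$.

**Step 4: consistency.** For each started trap, take $\varphi_j$ from Lemma 4(iii). For the others, take $\varphi_j=0$ and any $p_j$. Fix $x\in\mathcal R_k$ and a planar block $j$. If its trap has started by time $k$, then $(\langle p_j,x^{[j-3]}\rangle,x^{[j]})\in E_k$. There are two cases.

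- Suppose $x^{[j-1]}>1$. Then the trap has started, and the factor $\Psi$ in (B.7) is locally equal to $1$. The actual level and its gradient equal the nominal ones.
- Suppose $x^{[j-1]}\le1$. Then $j>J'$, so the nominal level and $\partial_j\Phi$ are zero. The actual level is also zero. Indeed, either the trap has not started by time $k$ and $x^{[j-1]}=0$, or it has started and $\varphi_j=Q(0)=0$ at this point.

Thus $F$ and $\nabla F$ agree with every reported answer. The same construction works if the simulation is stopped earlier, so the rule always receives data from an admissible function. Since the rule is deterministic, its run on $F$ is the simulated run. ∎

### B.3 Proof of Theorem 2

Choose any $\beta_{t+1}\in[0,1]$. Squaring $\beta_kv_k=v_{k+1}+\eta_kg_k$ gives
$$\langle g_k,v_{k+1}\rangle=Lr_k\big(\beta_k^2\|v_k\|^2-\|v_{k+1}\|^2\big)-\tfrac{\eta_k}2\|g_k\|^2.$$
By smoothness and (2.1),
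$$f(x_{k+1})-f(x_k)\le L\pi_kr_k\beta_k^2\|v_k\|^2+L\pi_k(\pi_k-r_k)\|v_{k+1}\|^2-\eta_k\big(\tfrac{\pi_k}2+\rho-\rho^2L\eta_k\big)\|g_k\|^2.$$
The last parenthesis is at least $(\pi_k+\rho)/2\ge1/2$.

Sum over $k\le t$, recalling that $v_1=0$. For $k<t$, the total coefficient of $\|v_{k+1}\|^2$ is at most $L\pi_k(1-r_k+\beta_{k+1}r_{k+1})=0$, because $\pi_{k+1}\beta_{k+1}\le\pi_k$. For $k=t$ it is also nonpositive. Hence
$$\sum_{k=1}^t\|g_k\|^2/r_k\le4L\Delta.$$
The sum $\sum_k1/r_k$ is the quantity $M_t$ for the reversed schedule, and reversal leaves $\Lambda_t$ unchanged. Lemma 2 gives $\sum_k1/r_k\ge\Lambda_t/6\ge M_t/6$. ∎

### B.4 Proofs of the Corollaries and Table 1

If $\beta_k\ge1-a/k$, induction gives $\ell_k\ge k/(a+1)$. So $M_t\le(a+1)(1+\log t)$, and Theorem 1 gives Corollary 1.

Applying this bound with $a=4$ to each run, and using concavity of the logarithm, gives $M_t\le5R(1+\log(t/R))$. This proves Corollary 2.

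For the last two rows of Table 1, combine these estimates with the fact that $\ell_k\le j$ at the $j$-th step of a run. The other rows follow from
$$\max\Big\{\log t,\ \frac16\sum_{k=2}^t(1-\beta_k)\Big\}\le M_t\le\min\Big\{t,\ 1+\log t+\sum_{k=2}^t\log\frac1{\beta_k}\Big\}.$$
The bounds involving $\beta_k$ come from Lemma 2. For the upper bound, use a single interval. For the lower bound, note that each $k\ge2$ contributes either $1$ or $\log(1/\beta_k)$ to the cost of any partition. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 3

We prescribe the velocities, compute the gradients that produce them, and then interpolate. Constants may depend on $\gamma$ and $\eta$.

**Step 1: a periodic profile.** Choose a smooth, positive, $1$-periodic function $K$ with $\int K^2=1$ and $\int K<1/5$. Integrals without limits are over one period. Define
$$E(u)=\int_0^\infty e^{-3r}K(u-r)^2\,dr,\qquad a=\frac{K^2}E=3+\frac{E'}E,\qquad b=\frac94+\frac{a'}{4a}.$$
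These functions are periodic, and $0<E\le2$. By the Cauchy–Schwarz inequality,
$$\int Ka\ge\frac12\int K^3\ge\frac1{2\int K}>12\int K.$$
Since $a'/a=2K'/K-(a-3)$, it follows that
$$\int Kb=\frac14\int K(12-a)<0.\tag{C.1}$$

**Step 2: the trajectory.** Let $\sigma_k=(4\eta^2a(\log k)/k^3)^{1/4}$ for $k\ge k_0$, and $\sigma_k=\sigma_{k_0}$ for $k<k_0$, where $k_0$ is fixed below. Let $T(\psi)=(1,\cos\psi,\sin\psi)$, $\psi_1=0$, and $\psi_{k+1}=\psi_k+\sigma_k$. Prescribe
$$v_1=0,\qquad v_k=\sigma_kT(\psi_k)\quad(k\ge2).$$
With $y_1=0$ and Nesterov's schedule, this determines $y_k$ and $x_k$. Put $e_k=v_{k+1}-\beta_kv_k$ and define
$$S_1=\gamma,\qquad S_{k+1}^2=S_k^2\big(1+\alpha_k^2\|e_k\|^2/\eta^2\big),\qquad g_k=-S_ke_k/\eta .$$
If $\nabla f(x_k)=g_k$ for every $k$, then (A) follows this trajectory, with $z_{k+1}-z_k=\alpha_ke_k$.

From $\alpha_{k+1}=\alpha_k+\frac12+O(1/k)$, we get $\alpha_k=k/2+O(\log k)$ and $\beta_k=1-3/k+O(k^{-2}\log k)$. Since $\sigma_k$ is of order $k^{-3/4}$, Taylor expansion gives, for $k\ge k_0$,
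$$e_k=\sigma_k^2\Big(T'(\psi_k)+\frac{b(\log k)}{k\sigma_k}T(\psi_k)+O(\sigma_k)\Big),\qquad x_{k+1}-x_k=\sigma_kT(\psi_k)+O(\sigma_k^2).\tag{C.2}$$
The constants in (C.2) do not depend on $k_0$. Let $s_k$ be the first coordinate of $x_k$, and fix $k_0$ so large that $s_{k+1}-s_k\ge\sigma_k/2$ for $k\ge k_0$. For $k<k_0$, we have $s_{k+1}-s_k\ge(1-\beta_k)\sigma_{k_0}>0$. Thus $s_k$ increases strictly to infinity.

**Step 3: gradients and values.** By (C.2),
$$\log S_{k+1}^2-\log S_k^2=a(\log k)/k+O(k^{-5/4}).$$
Summing and using $a=3+E'/E$ shows that $S_k^2/(k^3E(\log k))$ has a finite positive limit. Hence, for some $C_1>0$,
$$\kappa_k:=S_k\sigma_k^2/\eta=(C_1+o(1))K(\log k),\qquad\kappa_{k+1}-\kappa_k=O(1/k).$$
Combining this with (C.2) gives
$$0<\liminf_k\|g_k\|\le\sup_k\|g_k\|<\infty,\qquad\|g_{k+1}-g_k\|+\|x_{k+1}-x_k\|\le C(s_{k+1}-s_k).\tag{C.3}$$

Define $f_1=0$ and $f_{k+1}=f_k+\langle g_k,x_{k+1}-x_k\rangle$. Since $\langle T,T'\rangle=0$ and $\|T\|^2=2$,
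$$f_{k+1}-f_k=-2\kappa_kb(\log k)/k+O(k^{-3/2}).$$
Therefore $f_k=\big(-2C_1\int Kb+o(1)\big)\log k$, which tends to $+\infty$ by (C.1).

**Step 4: interpolation.** Summing (C.3) gives, for all $j$ and $k$,
$$\|g_k-g_j\|\le C|s_k-s_j|,\qquad|f_k-f_j-\langle g_j,x_k-x_j\rangle|\le C^2|s_k-s_j|^2.$$
The piecewise linear interpolant of the points $(s_k,f_k)$, extended by a constant to the left, is Lipschitz and bounded below. Mollify it to obtain a function $\mu$ that is bounded below, has bounded first and second derivatives, and keeps $f_k-\mu(s_k)$ bounded.

Apply Lemma 1 on the closed set $\{x_k\}$ to the values $f_k-\mu(s_k)$ and the gradients $g_k-(\mu'(s_k),0,0)$. Call the extension $\varphi$, and set $f(x)=\mu(x^{(1)})+\varphi(x)$, where $x^{(1)}$ is the first coordinate. This function is Lipschitz, has a Lipschitz gradient, and is bounded below. It satisfies $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.

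Finally, $\|x_k-y_k\|\to0$ transfers the conclusions to $y_k$, and $\|z_{k+1}-z_k\|=\alpha_k\|e_k\|=O(k^{-1/2})$. ∎

### C.2 Proof of Theorem 4

Let $d=\lceil3\Theta\rceil$. We first work on the cube $[0,3]^d$ with
$$F(x)=-\sum_{j=1}^d\Psi(x^{(j-1)}-1)\,Q(x^{(j)}),\qquad x^{(0)}:=2.$$
This function is $L_0$-smooth for a universal $L_0\ge1$, and it varies by at most $3d$ on the cube.

The derivative $\partial_jF(x)$ vanishes unless $x^{(j-1)}>1$ or $x^{(j)}>1$. In a zero-respecting sequence, coordinate $j+1$ is therefore still zero when coordinate $j$ first exceeds $1$. Bringing coordinate $d$ above $1$ requires an $\ell_\infty$ path length greater than $d\ge3\Theta$, which is not available.

Each $p_k$ thus has a first coordinate $j$ that is smaller than $2$. There $\partial_jF(p_k)\le-1$, and the distance to the upper face of the cube exceeds $1$. So the gradient mapping with any step in $(0,1]$ has norm at least $1$.

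Now set $\lambda=D/(3\sqrt d)$, $b=3\lambda$, and $f(x)=(L\lambda^2/L_0)F(x/\lambda)$. This function is $L$-smooth and varies by at most $LD^2$ on $[0,b]^d$. For $0<s\le1/L$,
$$\|\mathcal G_s(p_k)\|^2\ge L^2\lambda^2/L_0^2\ge cL^2D^2/\Theta .$$

For (A), projection onto the cube preserves zero coordinates, so $y_1,x_1,y_2,\dots$ is zero-respecting. Both $\|x_k-y_k\|_\infty$ and $\|y_{k+1}-x_k\|_\infty$ are at most $\theta_kb\le2b/(k+1)$. The path length up to $y_{t+1}$ is therefore at most $4b\log(t+1)$. ∎
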